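# Online Planning with Offline Simulation: A Proof with One Martingale

Claude

*Autonomous unpublished manuscript*

The offline-to-online algorithm of Cheung, Lyu, Teo and Wang plans in a non-stationary environment by learning weight vectors from a simulator and replaying them at random. With $T$ simulation rounds and $\Gamma$ periods, its regret and constraint violation are of order $1/\sqrt{T}+1/\sqrt{\Gamma}$ with high probability. We give a short, self-contained proof of this guarantee for the same algorithm and benchmark. The objective is linearized once, at the average outcome realized online. The sampling errors of both phases then form a single martingale, which needs to be controlled at only $2K$ points, where $K$ is the number of performance metrics. No conjugate function or quoted regret theorem is used. The guarantees for global constraints and for correlated scenarios follow in a few lines each.

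*Key words:* Online Planning; Offline Simulation; Dual Averaging; Martingale

## 1. Introduction

Many planning problems call for an irrevocable decision in each period and are judged by a concave function of the average outcome. When the input distribution changes over time, past observations are a poor guide, and a simulator of the future becomes valuable. Cheung et al. (2020), henceforth CLTW, showed how to use one. Their offline-to-online (O2O) algorithm runs mirror descent on simulated scenarios and stores the resulting weight vectors. In each actual period, it draws one stored vector and acts greedily with respect to it.

Their analysis passes through the average outcome of the simulation. Two vector concentration estimates show that the online average is close to the simulated one. The value of the simulated average is then rewritten by Fenchel duality and bounded by a quoted regret theorem. A third concentration estimate and a second use of duality lead to the benchmark. This suggests a question: **can the online outcome be compared with the benchmark directly?** A special case indicates how.

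EXAMPLE 1 (MAX-MIN FAIRNESS). Let the objective be $\min_k w_k$. At the end of the horizon, all that matters is the metric that came out lowest. Its index depends on the entire run, but there are only $K$ candidates. For each fixed candidate, we can add up the sampling errors in the order in which they occur, first offline and then online. This sum is a martingale. ■

For a general objective, a supergradient at the online average takes the place of the lowest metric. There may be infinitely many candidates, but the accumulated error is affine in the candidate. It is therefore enough to examine the $2K$ vertices of an $\ell_1$-ball.

The **main contributions** are the following.

- We prove the O2O regret bound (Theorem 1 of CLTW) from one supergradient inequality, one telescoping sum and one martingale. We never need the value of the simulated average or its distance from the online average.
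- We obtain the constrained guarantee (their Theorem 2) by applying the first theorem as stated. The original argument re-enters the earlier proof and adds another duality computation.
- We obtain the guarantee for correlated scenarios (their Theorem 3) by deleting one term from the proof. This also shows that one simulated scenario per round suffices, where CLTW simulate $\Gamma$.

The algorithm and the rates are due to CLTW. Section 2 reviews earlier work, Section 3 states the model and the main results, Section 4 treats correlation, and Section 5 concludes. Complete proofs are in Appendix A. Appendix B explains two normalizations that the original statement leaves implicit.

**Notation.** Fix a norm $\|\cdot\|$ on $\mathbb R^K$ with dual norm $\|\cdot\|_*$. Write $B_*(L)=\{\theta:\|\theta\|_*\le L\}$ and $d(w,S)=\min_{u\in S}\|w-u\|$. Let
$$R:=\max_{u\in[-1,1]^K}\|u\|,\qquad\text{so that}\qquad \|\theta\|_1=\max_{u\in[-1,1]^K}\langle\theta,u\rangle\le R\|\theta\|_*. \tag{1}$$
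We have $R=\|\mathbf 1_K\|$ for every norm that is invariant under sign changes of the coordinates, and in particular for every $\ell_p$ norm.

## 2. Literature Review

The closest work is CLTW, whose duality argument adapts that of Agrawal and Devanur (2015) for i.i.d. and randomly permuted inputs. The later journal article of Cheung and Lyu (2025) also treats a setting with finitely many data samples. We have not been able to examine its proofs, so our comparisons and theorem numbers refer to CLTW.

The deterministic ingredients of our proof are known. Recovering a primal solution from the linear regret of dual iterates is the idea behind the primal-dual methods of Nesterov (2009) and the accuracy certificates of Nemirovski et al. (2010). Our first step is a variant of Proposition 2.1 of Cox et al. (2014), written with auxiliary variables in the manner of Neely (2010, Chapter 5). Our second step is the standard telescoping argument for dual averaging with linear losses (Nesterov 2009, Shalev-Shwartz 2012), which we include in full.

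On the probabilistic side, the offline part of our error term is familiar from stochastic saddle-point methods. Nemirovski et al. (2009) handle its dependence on the comparison point with an auxiliary mirror descent sequence. Wei et al. (2015) analyze the drift-plus-penalty algorithm through a supermartingale, using truncation and a slackness assumption. We need none of these devices. Our contribution is to anchor the certificate at the realized online outcome, so that one martingale covers both phases.

Other approaches to non-stationary allocation use prior estimates (Jiang et al. 2020) or a single sample per period (Xu et al. 2026, Yang et al. 2026). They study different algorithms for more structured problems and do not yield the O2O guarantee.

## 3. Models and Analysis

### 3.1. Problem Description

In period $\gamma=1,\dots,\Gamma$, the planner observes a scenario $\omega_\gamma\sim\Xi_\gamma$, chooses $x_\gamma\in\mathcal X(\omega_\gamma)$, and receives the outcome $f_\gamma=f(x_\gamma,\omega_\gamma)\in[0,1]^K$. Until Section 4, the scenarios are independent but need not be identically distributed. The average outcome is
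$$a:=\frac1\Gamma\sum_{\gamma=1}^\Gamma f_\gamma .$$
The goal is to maximize $\phi(a)$ subject to $a\in S$. Here $\phi:\mathbb R^K\to\mathbb R$ is concave and $L$-Lipschitz for $\|\cdot\|$, and $S$ is either $\mathbb R^K$ or a compact convex subset of $[0,1]^K$. We keep the three assumptions of CLTW.

ASSUMPTION 1. *For every scenario sequence, some sequence of decisions has its average outcome in $S$.*

ASSUMPTION 2. *Independent samples can be drawn from each $\Xi_\gamma$.*

ASSUMPTION 3. *Given $\theta\in\mathbb R^K$ and a scenario $\omega$, a deterministic oracle returns a decision minimizing $\langle\theta,f(x,\omega)\rangle$ over $x\in\mathcal X(\omega)$.*

Let $h(\theta,\omega)$ be the outcome of the oracle's decision, and define its mean over the horizon by
$$F(\theta):=\frac1\Gamma\sum_{\gamma=1}^\Gamma\mathbb E\,h(\theta,\omega_\gamma).$$
As in CLTW, optima are taken to be attained and measurably selected. The algorithms use fresh randomness, independent of the actual scenarios.

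### 3.2. The Hindsight Benchmark

Given all the scenarios, choose each $y_\gamma$ in the convex hull of $\{f(x,\omega_\gamma):x\in\mathcal X(\omega_\gamma)\}$ so that $y=\frac1\Gamma\sum_\gamma y_\gamma$ maximizes $\phi(y)$ subject to $y\in S$. This is the problem $\mathrm{UB}(\phi,S)$ of CLTW. The benchmark and the two regrets are
$$\mathrm{OPT}:=\mathbb E\,\phi(y),\qquad \mathrm{Reg}_1:=\mathrm{OPT}-\phi(a),\qquad \mathrm{Reg}_2:=d(a,S).$$
We compare the algorithm with every point of the set
$$V:=\{v\in[0,1]^K:\ \langle\theta,F(\theta)\rangle\le\langle\theta,v\rangle\ \text{ for all }\theta\in\mathbb R^K\},$$
which depends on neither $\phi$ nor $S$.

PROPOSITION 1. *The vector $v^*:=\mathbb E\,y$ belongs to $V\cap S$ and satisfies $\phi(v^*)\ge\mathrm{OPT}$, even if the scenarios are dependent.*

### 3.3. The Problem with No Constraint ($S=\mathbb R^K$)

**O2O Algorithm.** The weights range over a compact convex set $D\subseteq B_*(L)$ with the following property:
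$$\text{for each }b\in[0,1]^K,\text{ some }\theta\in D\text{ satisfies }\ \phi(w)\le\phi(b)+\langle\theta,b-w\rangle\ \text{ for all }w\in[0,1]^K. \tag{2}$$
The proof in CLTW takes $D=B_*(L)$. In that case (2) is automatic, with $-\theta$ any supergradient of $\phi$ at $b$.

The regularizer $\Lambda:D\to\mathbb R$ is 1-strongly convex. That is, $\Lambda(u)\ge\Lambda(\theta)+\langle g,u-\theta\rangle+\frac12\|u-\theta\|_*^2$ whenever $u,\theta\in D$ and $g$ is a subgradient of $\Lambda$ at $\theta$ relative to $D$. Set
$$\lambda^2:=\max_D\Lambda-\min_D\Lambda>0,\qquad \eta:=\frac{\lambda}{2R\sqrt T}.$$

> **Algorithm 1 (offline).** For $t=1,\dots,T$:
> 1. Let $\theta^t$ minimize $\Lambda(\theta)+\eta\sum_{q<t}\langle\theta,z^q\rangle$ over $D$.
> 2. Draw a uniformly random period, and a scenario $\omega^t$ from that period's distribution. Set $f^t=h(\theta^t,\omega^t)$.
> 3. Let $w^t$ maximize $\phi(w)+\langle\theta^t,w\rangle$ over $[0,1]^K$. Set $z^t=w^t-f^t$.

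> **Algorithm 2 (online).** In period $\gamma$, draw $\theta_\gamma$ uniformly from the list $\theta^1,\dots,\theta^T$ and follow the oracle, obtaining $f_\gamma=h(\theta_\gamma,\omega_\gamma)$.

These are Algorithms 1 and 2 of CLTW, with the gradient $z^t$ written out. Let $\mathcal H^t$ be the history of the first $t$ offline rounds, and put $F^t:=F(\theta^t)$. The two sampling rules give
$$\mathbb E[f^t\mid\mathcal H^{t-1}]=F^t,\qquad m:=\mathbb E[a\mid\mathcal H^T]=\frac1T\sum_{t=1}^TF^t. \tag{3}$$

**Main Results.** For $\delta\in(0,1)$, define
$$\varepsilon(L):=\frac{9\lambda R}{4\sqrt T}+LR\sqrt{\Big(\frac2T+\frac1{2\Gamma}\Big)\log\frac{2K}{\delta}} .$$

THEOREM 1. *Under Assumptions 2 and 3, with probability at least $1-\delta$, Algorithms 1 and 2 achieve*
$$\phi(v)-\phi(a)\le\varepsilon(L)\qquad\text{for all }v\in V.$$
*In particular, $\mathrm{Reg}_1\le\varepsilon(L)$.*

CLTW state their bound as
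$$\mathrm{Reg}_1=\tilde O\Big(L\|\mathbf 1_K\|\Big(\frac1{\sqrt\Gamma}+\frac{\max\{\lambda,1\}}{\sqrt T}\Big)\Big), \tag{4}$$
where $\tilde O$ hides logarithmic factors and additive terms of order $1/\min\{\Gamma,T\}$ up to logarithms. When $R=\|\mathbf 1_K\|$, Theorem 1 gives (4) for every regularizer if $L\ge1$. It gives (4) for every $L$ under their Euclidean and entropic regularizers, for which $\lambda=L/\sqrt2$ and $\lambda=L\sqrt{\log K}$. Normalizations of the norm and of the scale are also tacit in the original proof, and Appendix B shows that (4) is false if either is dropped.

We outline the argument here and give the details in Appendix A.2. Take $\theta$ from (2) at the point $b=a$. The definitions of $w^t$ and $V$ yield
$$\phi(v)-\phi(a)\le\frac1T\sum_{t=1}^T\langle\theta^t-\theta,z^t\rangle+N(\theta), \tag{5}$$
where
$$N(u):=\frac1T\sum_{t=1}^T\langle\theta^t-u,\,f^t-F^t\rangle+\langle u,\,a-m\rangle . \tag{6}$$
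The sum in (5) is bounded by telescoping. The function $N$ is affine, and for each fixed $u$ it is a sum of $T+\Gamma$ martingale differences. These two facts account for the two terms of $\varepsilon(L)$.

### 3.4. The General Problem

**Algorithmic Framework.** CLTW turn the objective into an additional constraint. Let $\kappa:=2LR\sqrt{2\log(2/\delta)/T}$.

> **Algorithm 3.** Solve the hindsight problem on $T$ independent simulated scenario sequences, and let $\hat Z$ be the average optimal value. Set
> $$\breve S:=\{w\in S\cap[0,1]^K:\phi(w)\ge\hat Z-\kappa\}.$$
> Run Algorithms 1 and 2 with the objective $\breve\phi:=-d(\cdot,\breve S)$. If $\breve S$ is empty, act arbitrarily.

Here the domain is $D=B_*(1)$, or any compact convex subset of it that satisfies (2) for $\breve\phi$.

**Main Results.** Since $V$ does not depend on the objective, Theorem 1 for $\breve\phi$ can be applied to the vector $v^*$ defined by $\phi$ and $S$.

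THEOREM 2. *Under Assumptions 1–3, with probability at least $1-2\delta$, Algorithm 3 achieves*
$$\mathrm{Reg}_1\le L\,\varepsilon(1)+2\kappa,\qquad \mathrm{Reg}_2\le\varepsilon(1).$$

Thus $\mathrm{Reg}_2=\tilde O\big(R(1/\sqrt\Gamma+\max\{\lambda,1\}/\sqrt T)\big)$, and $\mathrm{Reg}_1$ obeys $L$ times this bound, for every $L>0$. With $R=\|\mathbf 1_K\|$, this is Theorem 2 of CLTW.

## 4. Extension: Correlated Distributions

Now let the scenarios have an arbitrary joint law with marginals $\Xi_\gamma$. In this setting CLTW evaluate the objective at the expected average outcome. They also modify Line 2 of Algorithm 1: round $t$ draws a whole sequence $\omega^t_1,\dots,\omega^t_\Gamma$ and sets $f^t=\frac1\Gamma\sum_\gamma h(\theta^t,\omega^t_\gamma)$.

THEOREM 3. *Let $S=\mathbb R^K$ and let Assumptions 2 and 3 hold. With either the original or the modified Line 2, with probability at least $1-\delta$,*
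$$\mathrm{OPT}-\phi\big(\mathbb E[a\mid\mathcal H^T]\big)\le\frac{9\lambda R}{4\sqrt T}+LR\sqrt{\frac2T\log\frac{2K}\delta}.$$
*Moreover, $\mathrm{OPT}-\phi(\mathbb E\,a)$ is at most the right-hand side evaluated at $\delta=1/e$.*

The modified version is Theorem 3 of CLTW. The original Line 2 attains the same bound with $T$ offline oracle calls instead of $T\Gamma$, because $F$ depends only on the marginals.

## 5. Concluding Remarks

Inequality (5) holds on every sample path, so a change in the sampling model affects only the estimate of $N$. Suppose, for instance, that the simulator is inexact, with mean outcome $\tilde F$ satisfying $\|\tilde F(\theta)-F(\theta)\|\le\Delta$ on $D$. Replacing $F^t$ by $\tilde F(\theta^t)$ in the first term of (6) restores the martingale property and changes $N(\theta)$ by at most $2L\Delta$. Theorem 1 therefore holds with $\varepsilon(L)+2L\Delta$, which recovers the forecast-error bound stated in Section 6 of CLTW.

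# Appendix

## A. Proofs

We use the classical inequality of Hoeffding (1963) and Azuma (1967) in the following form.

PROPOSITION 2. *Let $X_1,\dots,X_n$ be martingale differences. Suppose that, given the past, $X_i$ lies in an interval of length at most a constant $c_i$, and put $C=\sum_ic_i^2$. For $p\in(0,1)$, we have $\sum_iX_i\le\sqrt{(C/2)\log(1/p)}$ with probability at least $1-p$.*

PROOF. The conditional log moment generating function of $X_i$ has value and slope zero at the origin. Its second derivative is the variance of a law on an interval of length $c_i$, hence at most $c_i^2/4$. Successive conditioning gives $\mathbb E\exp(s\sum_iX_i)\le\exp(s^2C/8)$. Markov's inequality with $s=4x/C$ gives $\Pr[\sum_iX_i>x]\le\exp(-2x^2/C)$. ■

### A.1. Proof of Proposition 1

Since $S$ is closed and convex, $v^*\in S$. Jensen's inequality gives $\phi(v^*)\ge\mathrm{OPT}$. The oracle ensures $\langle\theta,h(\theta,\omega_\gamma)\rangle\le\langle\theta,y_\gamma\rangle$ for every $\theta$. Averaging over $\gamma$ and taking expectations gives $v^*\in V$. ■

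### A.2. Proof of Theorem 1

**Step 1: Linearize at the online average.** Let $v\in V$, and take $\theta\in D$ from (2) with $b=a$. We use, in turn, the choice of $w^t$, the definition of $V$, and (2):
$$\begin{aligned}
\phi(v)&\le\phi(w^t)+\langle\theta^t,w^t-v\rangle\\
&\le\phi(w^t)+\langle\theta^t,w^t-F^t\rangle\\
&\le\phi(a)+\langle\theta^t-\theta,\,w^t-F^t\rangle+\langle\theta,\,a-F^t\rangle .
\end{aligned}$$
Substituting $w^t=z^t+f^t$ and averaging over $t$ gives (5).

**Step 2: Telescope.** The point $\theta^t$ minimizes the 1-strongly convex function $G_t(u):=\Lambda(u)+\eta\sum_{q<t}\langle u-\theta^q,z^q\rangle$ over $D$. Since $\|z^t\|\le R$, every $u\in D$ satisfies
$$G_{t+1}(u)\ \ge\ G_t(\theta^t)+\tfrac12\|u-\theta^t\|_*^2-\eta R\|u-\theta^t\|_*\ \ge\ G_t(\theta^t)-\tfrac12\eta^2R^2 .$$
Iterating gives $G_{T+1}(\theta)\ge\min_D\Lambda-T\eta^2R^2/2$, and hence
$$\frac1T\sum_{t=1}^T\langle\theta^t-\theta,z^t\rangle\le\frac{\lambda^2}{\eta T}+\frac{\eta R^2}2=\frac{9\lambda R}{4\sqrt T}. \tag{7}$$

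**Step 3: Bound the martingale at $2K$ points.** Fix $u\in\{\pm LR\,e_1,\dots,\pm LR\,e_K\}$, where the $e_k$ are the coordinate vectors. Then $N(u)$ is the sum of the terms
$$\frac1T\langle\theta^t-u,\,f^t-F^t\rangle\quad(t=1,\dots,T),\qquad \frac1\Gamma\big\langle u,\,f_\gamma-\mathbb E[f_\gamma\mid\mathcal H^T]\big\rangle\quad(\gamma=1,\dots,\Gamma).$$
In this order they are martingale differences, by (3) and because the $f_\gamma$ are independent given $\mathcal H^T$. Outcomes lie in $[0,1]^K$, and $\|\theta^t\|_1\le LR$ by (1). The conditional ranges therefore have length at most $2LR/T$ and $LR/\Gamma$, respectively. By Proposition 2 with $p=\delta/(2K)$, with probability at least $1-\delta$ all $2K$ points satisfy
$$N(u)\le LR\sqrt{\Big(\frac2T+\frac1{2\Gamma}\Big)\log\frac{2K}\delta}. \tag{8}$$
The function $N$ is affine, and by (1) the convex hull of these points contains $D$. On this event, (8) therefore holds throughout $D$, and in particular at the random point $\theta$. Inserting (7) and (8) into (5) proves the bound for all $v\in V$. Taking $v=v^*$ bounds $\mathrm{Reg}_1$. ■

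### A.3. Proof of Theorem 2

The simulated optimal values are independent, have mean $\mathrm{OPT}$, and lie in the interval $\phi([0,1]^K)$, whose length is at most $LR$. Proposition 2, applied to both tails, gives $|\hat Z-\mathrm{OPT}|\le\kappa$ with probability at least $1-\delta$. Condition on such a value of $\hat Z$.

By Proposition 1, $v^*\in V\cap\breve S$. Thus $\breve S$ is nonempty, compact and convex, $\breve\phi$ is concave and 1-Lipschitz, and $\breve\phi(v^*)=0$. Theorem 1 for $\breve\phi$ gives $d(a,\breve S)\le\varepsilon(1)$ with conditional probability at least $1-\delta$. Since $\breve S\subseteq S$, this bounds $\mathrm{Reg}_2$. Since $\phi\ge\mathrm{OPT}-2\kappa$ on $\breve S$, it also gives $\phi(a)\ge\mathrm{OPT}-2\kappa-L\varepsilon(1)$. ■

### A.4. Proof of Theorem 3

The identities (3) hold for both versions of Line 2 and for any joint law, by linearity of expectation. Steps 1 and 2 of Appendix A.2 remain valid with any point of $[0,1]^K$ in place of $a$, and we use $m$. The last term of (6) then vanishes. Step 3 now involves only the $T$ offline differences, so it needs no independence across periods and yields (8) without the summand $1/(2\Gamma)$. Taking $v=v^*$ proves the first claim.

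For the second claim, Jensen's inequality gives $\phi(\mathbb E\,a)\ge\mathbb E\,\phi(m)$. Algorithms 1 and 2 do not depend on $\delta$, so the first claim bounds every quantile of $\mathrm{OPT}-\phi(m)$. Integrate over $\delta$ and use $\int_0^1\sqrt{\log(2K/\delta)}\,d\delta\le\sqrt{\log(2Ke)}$. ■

## B. The Two Normalizations in Bound (4)

The following examples are not used in the proofs. They show that the differences between $\varepsilon(L)$ and (4) are necessary.

**The norm.** The original proof converts coordinatewise estimates into norm estimates with the factor $\|\mathbf 1_K\|$. For a general norm this factor must be $R$. Take $K=2$, $T=\Gamma$, and
$$\|w\|^2=(w_1-w_2)^2+\Gamma^{-2}(w_1+w_2)^2,\qquad \phi(w)=w_1-w_2,\qquad \Lambda=\tfrac12\|\cdot\|_*^2\ \text{ on }B_*(1).$$
Then $L=1$, $\lambda=1/\sqrt2$ and $\|\mathbf 1_K\|=2/\Gamma$. Let each period offer a single outcome, equal to $(1,0)$ or $(0,0)$ according to a fair coin. By the central limit theorem, $\mathrm{Reg}_1>1/(2\sqrt\Gamma)$ with probability bounded away from zero for large $\Gamma$. Bound (4) would give $\tilde O(1/\Gamma)$.

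**The scale.** The regret theorem quoted in CLTW yields the term $4\lambda\|\mathbf 1_K\|/\sqrt T$, which their inequality (14) records with an extra factor $L$. This is harmless for $L\ge1$, but can fail for small $L$. Take $K=1$, $\Gamma=T\ge2$, and
$$L=T^{-1/2},\qquad \phi(w)=Lw,\qquad \Lambda(\theta)=\frac{(\theta-L)^2}{4L^2}\ \text{ on }[-L,L].$$
Then $\Lambda$ is 1-strongly convex, $\lambda=1$ and $\eta=L/2$. Let the outcomes $0$ and $1$ always be available. By induction, $\theta^t=L(1-(t-1)/T)>0$, $f^t=0$ and $z^t=1$ for all $t\le T$. The online algorithm therefore always selects $0$, and $\mathrm{Reg}_1=T^{-1/2}$. Bound (4) would give $\tilde O(1/T)$.
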